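# No-gap Optimality Conditions in $L^p$ for an Optimal Control Problem with Unbounded Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local optimality in $W^{1,p}\times L^p$, $1\le p<\infty$, for control-affine problems whose cost need be neither convex nor coercive. The constraints are possibly infinite control bounds, or mixed constraints reducible to them, and a linear terminal condition subject to a controllability assumption. The Weierstrass condition and the second variation do not decide local optimality in these spaces. When the reference control is bounded, the data are $C^2$, and the derivatives $L_t,L_x,L_{xx}$ of the integrand grow at most like $|u|^p$, we identify the one pointwise inequality that is missing. This gives necessary and sufficient conditions with no gap. We also treat measurable data and unbounded reference controls, assuming integrable bounds near the reference process and growth of order $p$ for $L_{xx}$. There, large controls subtract an explicit convex functional from the second variation, and we characterize second-order growth that is stable under perturbations of the endpoints.

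## 1. Introduction

Let $1\le p<\infty$. We consider the problem of choosing $u\in L^p([0,1],\mathbb R^m)$ and $x\in W^{1,p}([0,1],\mathbb R^n)$ so as to minimize

$$J(x,u)=\int_0^1L(t,x(t),u(t))\,dt \tag{1.1}$$

subject to the state equation

$$\dot x=f(t,x,u):=f_0(t,x)+B(t,x)u\quad\text{a.e.}, \tag{1.2}$$

the endpoint conditions

$$x(0)=c,\qquad Mx(1)=c', \tag{1.3}$$

and the constraint

$$u(t)\in U\quad\text{a.e.} \tag{1.4}$$

The set $U\subset\mathbb R^m$ is a product of closed intervals, bounded or not, and $M$ is an $l\times n$ matrix. The right endpoint is free when $l=0$.

Nguyen and Le [16] studied the problem with linear dynamics, a free right endpoint, and a mixed constraint $g(t,x)+bw\le0$ on the control $w$, where $b\neq0$. It takes the form (1.1)–(1.4) when the slack $u=-g(t,x)-bw$ is used as the control. They work in $L^p$ because minimizers need not exist in $L^\infty$, and they prove that the second variation is nonnegative on the critical cone at a local minimizer. Related results in Lebesgue spaces are found in [14, 20].

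That inequality also holds at $L^\infty$-local minimizers, so it says nothing about the role of $p$. Yet $p$ matters. The functional

$$\int_0^1\big(\dot x^2+(t^3+x)\dot x^6\big)\,dt,\qquad x(0)=x(1)=0, \tag{1.5}$$

is a continuous polynomial on $W^{1,6}$. At $x=0$ its second variation is coercive and its Weierstrass excess is at least $\dot x^2$. We shall see that $x=0$ is a local minimizer in $W^{1,p}$ if and only if $p\ge26/3$.

The underlying difficulty is an old one. Bolza [2] showed that the strengthened Legendre, Jacobi and Weierstrass conditions along an extremal are not sufficient when the competing slopes are unbounded. He found a fifth necessary condition for a strong minimum [3], and Hahn [10] showed that the enlarged list is still not sufficient.

The no-gap theory of Milyutin and Osmolovskii [15, 17, 18] and its developments [4, 5] concern Pontryagin and bounded strong minima. In these notions the competing controls stay in a bounded set. See [1, 12] for other recent second-order conditions. Large competitors have been handled through additional hypotheses, such as convexity, coercivity, or a Weierstrass inequality on a whole neighborhood of the trajectory [9, 11, 19, 21]. Such hypotheses are sufficient but not necessary. To our knowledge, no exact condition on large controls has been available for local minima in $L^p$.

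We give such conditions in two settings.

- For $C^2$ data, a bounded reference control, and growth of order $p$ of $L_t,L_x,L_{xx}$, one pointwise inequality closes the gap (Theorem 2.2). This covers every integrand that is a polynomial in $u$ of degree at most $p$ with $C^2$ coefficients. Neither strict complementarity nor any structure of the active set is required.
- For measurable data and possibly unbounded reference controls, growth at infinity is restricted only for $L_{xx}$. A new functional $\Gamma_p$ is then subtracted from the second variation, and we characterize growth that is stable under perturbations of the endpoints (Theorem 2.4).

For the classical problem with fixed endpoints, the pointwise inequality is especially simple. Under the strengthened classical conditions and the growth assumption above, an extremal is a $W^{1,p}$-local minimizer if and only if

$$t(1-t)\,\big|L_x(t,\bar x,\bar u+v)-L_x(t,\bar x,\bar u)\big|^2\le C\,E(t,v)\,(1+|v|^p)$$

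for some constant $C$, where $E$ is the Weierstrass excess (Corollary 2.3).

Several of our tools come from earlier work. Our measure of growth is equivalent to the one used by Hestenes [11]. The splitting of a variation into small and large parts follows [4, 5, 15], and critical directions are truncated as in the polyhedricity argument of [16]. Additional terms in second-order conditions go back to Kawasaki [13] and Cominetti [7]; see also [6]. Those terms come from the curvature of the constraints and weaken the classical necessary condition. The term $\Gamma_p$ comes from controls tending to infinity and strengthens it.

Section 2 states the results, and Section 3 collects preliminary estimates. Section 4 treats the measurable setting. In Section 5 we use it to prove the pointwise criterion. Section 6 contains three examples.

## 2. Statement of the main results

A *process* is a pair $(x,u)\in W^{1,p}\times L^p$ that satisfies (1.2) and (1.4) and for which $L(\cdot,x,u)$ is integrable. It is *admissible* if it also satisfies (1.3). We fix an admissible process $(\bar x,\bar u)$ and write

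$$y=x-\bar x,\qquad v=u-\bar u,\qquad V(t)=U-\bar u(t).$$

A bar denotes evaluation along $(\bar x,\bar u)$. The symbol $\nabla$ denotes differentiation in $(x,u)$, and $|T|$ is the measure of a set $T$. The constant $C$ may change from line to line. We use the following assumptions.

**(H1)** The functions $L,f_0,B$ are measurable in $t$ and of class $C^2$ in the other variables. The functions $f_0,B$ and their first two $x$-derivatives are bounded when $x$ ranges over a bounded set.

**(H2)** There are $k\in L^1$ and $C$ such that, for $|x-\bar x(t)|\le1$,

$$|L_{xx}(t,x,u)|\le k(t)+C|u|^p\quad\text{if }u\in U,$$

$$|\nabla L(t,x,u)|+|\nabla^2L(t,x,u)|\le k(t)\quad\text{if }|u-\bar u(t)|\le1 .$$

Let $\Phi$ be the transition matrix of $\bar f_x$. For $d\in L^1$, let $\eta_d$ solve

$$\dot\eta=\bar f_x\eta+\bar Bd,\qquad\eta(0)=0 .$$

**(H3)** There is $\psi\in W^{1,1}$ with $\psi(1)\in\operatorname{range}M^T$ such that $H=L+\psi(t)\cdot f$ and $\mu=\bar H_u$ satisfy

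$$-\dot\psi=\bar H_x,\qquad\mu(t)\cdot v\ge0\quad\text{for all }v\in V(t),\quad\text{a.e.}$$

Moreover, with $K(t)=\{d\in\operatorname{cone}V(t):\mu(t)\cdot d=0\}$,

$$\{M\eta_d(1):d\in L^\infty,\ d(t)\in K(t)\text{ a.e.}\}=\mathbb R^l .$$

**(H4)** The control $\bar u$ is essentially bounded, and $L,f_0,B$ are of class $C^2$ in all variables. On each bounded set of states,

$$|L_t|+|L_x|+|L_{xx}|\le C(1+|u|^p)\quad\text{for }u\in U .$$

The first part of (H3) is the usual first-order condition. The second part is a controllability assumption. It is vacuous for $l=0$, and it holds in the classical problem with fixed endpoints, where $\dot x=u$, $U=\mathbb R^n$ and $M=I$. Assumption (H4) implies (H1) and (H2).

**Example 2.1.** Consider the problem of [16]. Its hypotheses imply that, on bounded sets of states, $g,g_x,g_{xx}$ are bounded and the first two derivatives of the integrand are $O(1+|w|^p)$. The substitution $u=-g(t,x)-bw$ is a homeomorphism of $W^{1,p}\times L^p$. By the chain rule, (H1) and (H2) hold at every admissible process, bounded or not.

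The following two functions describe the effect of replacing $\bar u(t)$ by $\bar u(t)+v$:

$$E(t,v)=H(t,\bar x,\bar u+v)-\bar H(t),\qquad F(t,v)=H_x(t,\bar x,\bar u+v)-\bar H_x(t).$$

Inequalities involving them are understood for a.e. $t$ and all $v\in V(t)$.

We call $d\in L^2$ a *critical direction*, and write $d\in\Theta$, if

- **(C1)** $d(t)\in K(t)$ a.e.;
- **(C2)** $M\eta_d(1)=0$;
- **(C3)** $\bar H_{uu}d^2$ and $\bar H_{xu}d$ are integrable.

Condition (C3) is automatic if $d$ is bounded or (H4) holds. Whenever (C3) holds, the second variation is

$$\Omega(d)=\frac12\int_0^1\big(\bar H_{xx}\eta_d^2+2\eta_d\cdot\bar H_{xu}d+\bar H_{uu}d^2\big)\,dt .$$

Put

$$\rho(v)=\min\{|v|^2,|v|\},\qquad\gamma(v)=\int_0^1\rho(v(t))\,dt .$$

For $\kappa\ge0$, we say that $(G_\kappa)$ holds if there is $\varepsilon>0$ such that

$$J(x,u)\ge J(\bar x,\bar u)+\kappa\gamma(v)\quad\text{for all admissible }(x,u)\text{ with }\|v\|_p\le\varepsilon .$$

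By Gronwall's inequality, $(G_0)$ is precisely local optimality in $W^{1,p}\times L^p$.

To state the pointwise condition, assume (H3) and (H4), and define

$$\mathcal D=\{d\in L^2:d(t)\in V(t)\text{ a.e.},\ M\eta_d(1)=0\},\qquad N(d)=\int_0^1\Big(\mu\cdot d+\frac12|d|^2\Big)dt,$$

$$\chi(t,\zeta)=\sup_{d\in\mathcal D}\{-\zeta\cdot\eta_d(t)-N(d)\}\ge0,\qquad\zeta\in\mathbb R^n. \tag{2.1}$$

This function depends only on first-order data, and it can be computed explicitly. The vectors $M\eta_d(1)$ with $d(t)\in V(t)$ fill a neighborhood of zero (Lemma 3.2), so Lagrange duality gives

$$\chi(t,\zeta)=\min_{\nu\in\mathbb R^l}\int_0^1\max_{e\in V(\tau)}\Big\{-q_\nu(\tau)\cdot e-\frac12|e|^2\Big\}d\tau,$$

where

$$q_\nu(\tau)=\mu(\tau)+\bar B(\tau)^T\big(1_{\{\tau<t\}}\Phi(t,\tau)^T\zeta+\Phi(1,\tau)^TM^T\nu\big).$$

For $\kappa\in\mathbb R$, we say that $(W_\kappa)$ holds if there is $\lambda>0$ such that

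$$E(t,v)\ge\kappa\rho(v)+\Lambda\,\chi\Big(t,\frac{F(t,v)}{\Lambda}\Big),\qquad\text{where }\Lambda=\lambda(1+|v|^p). \tag{2.2}$$

Our main result is the following.

**Theorem 2.2.** *Suppose that* (H3) *and* (H4) *hold.*

(a) *If $(\bar x,\bar u)$ is locally optimal in $W^{1,p}\times L^p$, then $\Omega\ge0$ on $\Theta$ and $(W_\kappa)$ holds for every $\kappa<0$.*

(b) *Condition $(G_\kappa)$ holds for some $\kappa>0$ if and only if, for some $\kappa>0$, condition $(W_\kappa)$ holds and $\Omega(d)\ge\kappa\|d\|_2^2$ on $\Theta$.*

If $U=\mathbb R^m$, then $\mu=0$ and $\chi(t,\zeta)=\frac12\zeta^TG(t)\zeta$. Here

$$G(t)=G^0(t)-G^0(t)\Phi(1,t)^TM^T\big(MG^0(1)M^T\big)^{-1}M\Phi(1,t)G^0(t),$$

and $G^0(t)=\int_0^t\Phi(t,\tau)\bar B(\tau)\bar B(\tau)^T\Phi(t,\tau)^Td\tau$ is the controllability Gramian. For $l=0$ we have $G=G^0$. For the classical problem with fixed endpoints, $G(t)=t(1-t)I$.

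**Corollary 2.3.** *Suppose that* (H3) *and* (H4) *hold, that $U=\mathbb R^m$, and that for some $\kappa>0$ we have $E\ge\kappa\rho$ and $\Omega(d)\ge\kappa\|d\|_2^2$ on $\Theta$. Then $(\bar x,\bar u)$ is locally optimal in $W^{1,p}\times L^p$ if and only if there is $C$ such that*

$$F(t,v)^TG(t)F(t,v)\le C\,E(t,v)\,(1+|v|^p). \tag{2.3}$$

*Suppose in addition that $L$ is a polynomial in $u$ of degree $q$, and that its coefficients, $f_0$, $B$ and $\bar u$ are real analytic up to and including $t=0,1$. Then there is a rational number $p^*\in[q,2q-1]$ such that, for $p\ge q$, local optimality holds exactly when $p\ge p^*$.*

Without (H4), the correct condition is no longer pointwise. For $s,\lambda>0$ and $\xi\in\mathbb R^n$, put

$$h_{s,\lambda}(t,\xi)=\sup_{v\in V(t)}\Big\{-\frac{E(t,v)+s\,\xi\cdot F(t,v)}{s^2}-\lambda\Big(\frac{|v|}{s}+|v|^p\Big)\Big\}\in[0,\infty],$$

$$h^*_{s,\lambda}(t)=\sup_{v\in V(t)}\Big\{\frac{s|F(t,v)|-E(t,v)}{s^2}-\lambda\Big(\frac{|v|}{s}+|v|^p\Big)\Big\}=\sup_{|\xi|\le1}h_{s,\lambda}(t,\xi).$$

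Both are nonincreasing in $\lambda$. For continuous $\eta\colon[0,1]\to\mathbb R^n$, define

$$\Gamma_p(\eta)=\lim_{\lambda\to\infty}\ \limsup_{s\downarrow0}\int_0^1h_{s,\lambda}(t,\eta(t))\,dt . \tag{2.4}$$

We say that *condition* (B) *holds on an interval* $I\subset[0,1]$ if

$$\limsup_{s\downarrow0}\int_Ih^*_{s,\lambda}(t)\,dt<\infty\quad\text{for some }\lambda>0 .$$

A time $\tau$ is *reachable* if $\{\eta_d(\tau):d\in\Theta\}=\mathbb R^n$. In the classical problem every $\tau\in(0,1)$ is reachable.

For a process that need not satisfy (1.3), put

$$\Delta=J(x,u)-J(\bar x,\bar u)+\psi(1)\cdot y(1)-\psi(0)\cdot y(0),\qquad\beta^2=|y(0)|^2+|My(1)|^2 .$$

We say that *stable growth* holds if there are $\kappa,C_0,\varepsilon>0$ such that

$$\Delta\ge\kappa\gamma(v)-C_0\beta^2\quad\text{for all processes with }|y(0)|+\|v\|_p\le\varepsilon . \tag{2.5}$$

This is growth of an augmented Lagrangian for the endpoint conditions. On admissible processes it reduces to $(G_\kappa)$.

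**Theorem 2.4.** *Suppose that* (H1)–(H3) *hold.*

(a) *Let $(G_\kappa)$ hold with $\kappa\ge0$. Then $E\ge\kappa\rho$, $\Omega(d)\ge\kappa\|d\|_2^2$ on $\Theta$, and* (B) *holds on a neighborhood of every reachable time. If* (B) *holds on $[0,1]$, then*

$$\Omega(d)\ge\Gamma_p(\eta_d)+\kappa\|d\|_2^2\quad\text{for all }d\in\Theta . \tag{2.6}$$

(b) *The following statements are equivalent:*

- (i) *stable growth holds;*
- (ii) (B) *holds on $[0,1]$, and $(G_\kappa)$ holds for some $\kappa>0$;*
- (iii) (B) *holds on $[0,1]$, and for some $\kappa>0$ we have $E\ge\kappa\rho$ and* (2.6).

## 3. Basic estimates and preliminaries

In Sections 3 and 4 we assume (H1)–(H3). After enlarging $k$ and $C$, the bounds in (H2) also hold for $H$. In particular,

$$|E(t,v)-\mu\cdot v|\le k(t)|v|^2,\qquad|F(t,v)|\le k(t)|v|\qquad\text{for }|v|\le1. \tag{3.1}$$

The Cauchy–Schwarz inequality gives

$$\int_T|v|\,dt\le|T|^{1/2}\gamma(v)^{1/2}+\gamma(v). \tag{3.2}$$

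If $\delta=|y(0)|+\|v\|_1$ is small, Gronwall's inequality shows that (1.2) has a solution on $[0,1]$ and that

$$\|y\|_\infty\le C\delta,\qquad\|y-\Phi(\cdot,0)y(0)-\eta_v\|_\infty\le C\delta^2 . \tag{3.3}$$

The first lemma expands the cost in the state variable only.

**Lemma 3.1.** *For every process,*

$$\Delta=\int_0^1\big(H(t,x,u)-\bar H-\bar H_x\cdot y\big)\,dt . \tag{3.4}$$

*As $|y(0)|+\|v\|_p\to0$,*

$$\Delta=\int_0^1\Big(E(t,v)+F(t,v)\cdot y+\frac12\bar H_{xx}y^2\Big)dt+o(\|y\|_\infty^2). \tag{3.5}$$

*A solution of* (1.2) *and* (1.4) *with $|y(0)|+\|v\|_p$ small is a process if and only if $E(t,v)+F(t,v)\cdot y$ is integrable.*

*Proof.* Substituting $L=H-\psi\cdot\dot x$ and integrating $\psi\cdot\dot y$ by parts gives (3.4). By Taylor's formula in $x$, the integrand in (3.4) equals

$$E(t,v)+F(t,v)\cdot y+\int_0^1(1-\theta)H_{xx}(t,\bar x+\theta y,u)y^2\,d\theta .$$

The last term is integrable by (H2), which proves the final assertion.

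Along any sequence with $|y(0)|+\|v\|_p\to0$, the functions $\sup_\theta|H_{xx}(t,\bar x+\theta y,u)-\bar H_{xx}|$ tend to zero in measure. They are bounded by $C(k+|\bar u|^p+|v|^p)$, which is uniformly integrable. Vitali's theorem gives (3.5). $\square$

The next lemma restores the terminal condition. Let $\Theta_0$ be the convex cone of bounded $d\in\Theta$ such that $sd(t)\in V(t)$ a.e. for all small $s>0$.

**Lemma 3.2.** *There are $\delta_0\in(0,1)$ and a continuous map $\pi\colon\mathbb R^l\to L^\infty$ with the following properties.*

(i) *We have $\pi(a)(t)\in K(t)$, $\|\pi(a)\|_\infty\le C|a|$ and $M\eta_{\pi(a)}(1)=a$. All $\pi(a)$ vanish outside a fixed set on which $k$ is bounded. If $v\in V(t)$ and $|v|,|a|\le\delta_0$, then $v+\pi(a)(t)\in V(t)$.*

(ii) *Let $v(t)\in V(t)$ a.e., let $|v|\le\delta_0$ on a set $S$, and let $y$ be the corresponding state variation with $y(0)=0$. If $\|v\|_1+1-|S|$ is small enough, there is $a$ with $|a|\le2|My(1)|$ such that the state generated by $\bar u+v+1_S\pi(a)$ satisfies* (1.3). *The same holds for the linearized equation, with $\eta_v$ in place of $y$.*

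(iii) *Every $d\in\Theta$ is an $L^2$-limit of directions $d^i\in\Theta_0$ with $\Omega(d^i)\to\Omega(d)$.*

*Proof.* (i) Let $S_i$ be the set of times at which $k\le i$ and at which $V(t)$ and $\operatorname{cone}V(t)$ coincide in the ball of radius $1/i$. These sets increase to a set of full measure.

Consider the bounded selections $d$ of $K$ that vanish outside some $S_i$. The corresponding vectors $M\eta_d(1)$ form a convex cone, which is dense in $\mathbb R^l$ by (H3). Hence this cone is $\mathbb R^l$. Choose such selections $d_1^\pm,\dots,d_l^\pm$ whose images are plus and minus the coordinate vectors, and put

$$\pi(a)=\sum_i\big(\max\{a_i,0\}\,d_i^++\max\{-a_i,0\}\,d_i^-\big).$$

This map has the stated properties for small $\delta_0$.

(ii) Let $y^a$ be the state variation generated by $v+1_S\pi(a)$. Gronwall's inequality gives

$$\|y^a-y-\eta_{\pi(a)}\|_\infty\le C\big(\|v\|_1+|a|+1-|S|\big)|a| .$$

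So the continuous map $a\mapsto a-My^a(1)$ sends the closed ball of radius $2|My(1)|$ into itself. A fixed point, given by Brouwer's theorem, satisfies $My^a(1)=0$. The linear case is identical.

(iii) Take $d^i=d\,1_{S_i\cap\{|d|\le i\}}+\pi(a^i)$, where $a^i\to0$ is chosen to satisfy (C2). The convergence follows from (C3), dominated convergence and (i). $\square$

**Lemma 3.3.** *Suppose that $E\ge0$.*

(i) *If* (B) *holds on $[0,1]$, then $\Gamma_p$ is finite, convex and continuous on $C([0,1],\mathbb R^n)$.*

(ii) *If $|F(t,v)|^2\le E(t,v)(k(t)+C|v|^p)$, then* (B) *holds on $[0,1]$ and $\Gamma_p=0$.*

*Proof.* (i) Convexity of $h_{s,\lambda}(t,\cdot)$ passes to integrals, upper limits and monotone limits. For $R\ge1$ and $|\xi|\le R$,

$$0\le h_{s,\lambda}(t,\xi)\le R^2h^*_{Rs,\lambda/R^2}(t). \tag{3.6}$$

Thus the convex functional $\Gamma_p$ is bounded on bounded sets, and so it is continuous.

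(ii) We have $s|F|-E\le\frac14s^2(k+C|v|^p)$. Hence $h^*_{s,\lambda}\le k/4$ for $\lambda\ge C$.

If the expression defining $h^*_{s,\lambda}(t)$ is positive at some $v$, then $|F|>\lambda|v|$ and $k+C|v|^p>4\lambda|v|^p$. For $|v|\le1$, the first inequality and (3.1) give $k(t)>\lambda$. For $|v|>1$, the second gives the same conclusion. Therefore

$$\int_0^1h^*_{s,\lambda}\,dt\le\frac14\int_{\{k>\lambda\}}k\,dt .$$

The right side tends to zero as $\lambda\to\infty$, and (3.6) completes the proof. $\square$

For instance, (ii) applies if $p\ge2$, $E\ge\kappa(1+|\bar u|+|v|)^{p-2}|v|^2$ with $\kappa>0$, and $|F|\le C(1+|\bar u|+|v|)^{p-1}|v|$. This explains why $\Gamma_p$ does not appear when the coercivity of a problem matches its growth.

## 4. The effect of large variations

This section proves Theorem 2.4. We begin with the Weierstrass condition.

**Lemma 4.1.** *If $(G_\kappa)$ holds with $\kappa\ge0$, then $E\ge\kappa\rho$.*

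*Proof.* Suppose not. By continuity in $v$ and separability of $U$, there are $u_0\in U$, $\delta>0$ and a set of positive measure on which $v=u_0-\bar u$, $E(t,v)$ and $F(t,v)$ are bounded and $E(t,v)\le\kappa\rho(v)-\delta$.

Use this variation on a subset of measure $\theta$. On the complement, use the correction $\pi(a)$ of Lemma 3.2, where $a=O(\theta)$. Then $\|y\|_\infty=O(\theta)$ and $\mu\cdot\pi(a)=0$. By (3.1) and (3.5),

$$\Delta-\kappa\gamma(v)\le-\delta\theta+O(\theta^2).$$

This contradicts $(G_\kappa)$ for small $\theta$. $\square$

The next lemma inserts large control values into a small variation without changing the state to first order.

**Lemma 4.2.** *Suppose that $E\ge0$. Let $\eta$ be continuous, $\alpha\ge0$, and $0<s_j\to0$. Let $z_j(t)\in V(t)$ be measurable on sets $T_j$, and put*

$$g_j=-s_j^{-2}\big(E(t,z_j)+s_j\,\eta\cdot F(t,z_j)\big).$$

*Assume that*

$$g_j>j\Big(\frac{|z_j|}{s_j}+|z_j|^p\Big)\ \text{ on }T_j,\qquad\int_{T_j}g_j\,dt=\alpha, \tag{4.1}$$

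$$\int_{T_j}|F(t,z_j)|\,dt=O(s_j). \tag{4.2}$$

(i) *If $(G_\kappa)$ holds and $\eta=\eta_d$ with $d\in\Theta_0$, then $\Omega(d)\ge\alpha+\kappa\|d\|_2^2$.*

(ii) *If stable growth holds and $\eta=\Phi(\cdot,0)\xi$, then $\alpha\le C|\xi|^2$, where $C$ depends only on the problem.*

*Proof.* By (4.1),

$$\int_{T_j}|z_j|\,dt\le\frac{\alpha s_j}{j},\qquad\int_{T_j}|z_j|^p\,dt\le\frac\alpha j .$$

The part of $T_j$ where $|z_j|>1$ therefore has measure at most $\alpha/j$. On the remaining part, (4.1), $E\ge0$ and (3.1) give $\|\eta\|_\infty k(t)>j$. Hence $|T_j|\to0$.

(i) Put $v_j=z_j$ on $T_j$ and $v_j=s_jd$ elsewhere. Then $\|v_j\|_p\to0$ and $\|v_j/s_j-d\|_1\to0$. By (3.3), $y_j/s_j\to\eta$ uniformly, so $My_j(1)=o(s_j)$.

Apply Lemma 3.2(ii) on the complement of $T_j$, and keep the same notation. The convergences above persist and (1.3) now holds. Off $T_j$ we have $\mu\cdot v_j=0$ and $v_j=s_j(d+o(1))$ uniformly. On $T_j$ we have $0\le E\le s_j|\eta||F|$. So we obtain admissible processes, by (4.2) and Lemma 3.1.

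We now use (3.5). On $T_j$, estimate (4.2) allows us to replace $y_j$ by $s_j\eta$ with an error $o(s_j^2)$. Off $T_j$, we use (3.1) and dominated convergence. The result is

$$\Delta_j/s_j^2\to\Omega(d)-\alpha .$$

Since $\liminf\gamma(v_j)/s_j^2\ge\|d\|_2^2$, the assertion follows.

(ii) Put $v_j=z_j1_{T_j}$ and $y_j(0)=s_j\xi$, and make no correction. The same calculation and (2.5) give

$$\frac12\int_0^1\bar H_{xx}\eta^2\,dt-\alpha\ge-C_0\big(|\xi|^2+|M\eta(1)|^2\big).\qquad\square$$

We shall choose the functions $z_j$ as follows. The suprema defining $h$ and $h^*$ may be taken over $v=0$ and $v=u_i-\bar u(t)$, where $\{u_i\}$ is dense in $U$. They are therefore measurable. Suppose the integral of one of them exceeds a given number. By monotone convergence, the same is true of the maximum over $v=0$ and finitely many $u_i$. This maximum is finite, nonnegative, and attained at a measurable $z(t)\in V(t)$.

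*Proof of Theorem 2.4(a).* Lemma 4.1 gives $E\ge\kappa\rho$. Lemma 4.2(i) with $T_j=\emptyset$, followed by Lemma 3.2(iii), gives $\Omega(d)\ge\kappa\|d\|_2^2$ on $\Theta$.

Let $\tau$ be reachable. The convex cone $\{\eta_d(\tau):d\in\Theta_0\}$ is dense in $\mathbb R^n$, so it equals $\mathbb R^n$. Choose $2n$ functions $\eta^i=\eta_{d^i}$, with $d^i\in\Theta_0$, whose values at $\tau$ are $\pm3\sqrt n$ times the coordinate vectors. On a neighborhood $I$ of $\tau$,

$$\max_i\big(-\eta^i(t)\cdot\zeta\big)\ge2|\zeta|\quad\text{for all }\zeta\in\mathbb R^n . \tag{4.3}$$

Suppose that (B) fails on $I$, and fix any $\alpha>0$. There are $s_j\to0$ and measurable $z_j$ such that

$$q_j=\frac{s_j|F(t,z_j)|-E(t,z_j)}{s_j^2}-j\Big(\frac{|z_j|}{s_j}+|z_j|^p\Big)\ge0,\qquad\int_Iq_j\,dt>2n\alpha .$$

By (4.3), for some $i$ the integral of $q_j$ over the set

$$\{t\in I:\ q_j>0,\ -\eta^i\cdot F(t,z_j)\ge2|F(t,z_j)|\}$$

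exceeds $\alpha$. Passing to a subsequence, we may take $i$ independent of $j$. On this set, the function $g_j$ formed with $\eta=\eta^i$ satisfies

$$g_j\ge q_j+\frac{|F(t,z_j)|}{s_j}+j\Big(\frac{|z_j|}{s_j}+|z_j|^p\Big).$$

Choose a subset $T_j$ with $\int_{T_j}g_j\,dt=\alpha$. Both (4.1) and (4.2) hold, so $\alpha\le\max_i\Omega(d^i)$. This is impossible for large $\alpha$. Hence (B) holds on $I$.

Now assume (B) on $[0,1]$, with parameter $\lambda$. For all $s>0$,

$$s|F(t,v)|\le E(t,v)+\lambda\big(s|v|+s^2|v|^p\big)+s^2h^*_{s,\lambda}(t). \tag{4.4}$$

Let $d\in\Theta_0$ and $\eta=\eta_d$. If $\Gamma_p(\eta)=0$, then (2.6) is already proved for $d$. Otherwise take $0<\alpha<\Gamma_p(\eta)$. There are $s_j\to0$ with $\int_0^1h_{s_j,j}(t,\eta)\,dt>\alpha$. Selecting $z_j$ and passing to subsets as above, we obtain (4.1).

On $T_j$ we have $E\le s_j\|\eta\|_\infty|F|$. Apply (4.4) with $v=z_j$ and $s=(\|\eta\|_\infty+1)s_j$, and integrate over $T_j$. This gives (4.2). Lemma 4.2(i), with $\alpha\uparrow\Gamma_p(\eta)$, proves (2.6) on $\Theta_0$. Lemmas 3.2(iii) and 3.3(i) extend it to $\Theta$. $\square$

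*Proof of Theorem 2.4(b).* Stable growth implies $(G_\kappa)$, and hence $E\ge0$. At every time $\tau$, we can arrange (4.3) with functions of the form $\eta^i=\Phi(\cdot,0)\xi^i$. The preceding argument, with Lemma 4.2(ii) in place of Lemma 4.2(i), proves (B) near $\tau$. By compactness, (B) holds on $[0,1]$. Thus (i) implies (ii), and (ii) implies (iii) by part (a).

Assume (iii), and suppose that stable growth fails. Then there are processes with

$$|y_j(0)|+\|v_j\|_p\to0,\qquad\Delta_j<\frac1j\gamma(v_j)-j\beta_j^2 . \tag{4.5}$$

Put $s_j^2=\gamma(v_j)+\beta_j^2$, so that $0<s_j\to0$. Write $E_j=E(t,v_j)$ and $F_j=F(t,v_j)$. By (3.2),

$$\frac1{s_j}\int_T|v_j|\,dt\le|T|^{1/2}+s_j\quad\text{for every measurable }T. \tag{4.6}$$

We also have $|\dot y_j|\le C(1+|\bar u|)|y_j|+C|v_j|$. By (3.3) and (4.6), the functions $y_j/s_j$ are bounded and equicontinuous. Along a subsequence, $y_j/s_j\to\eta$ uniformly.

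*Step 1: a priori bounds.* Apply (4.4) with $s=Rs_j$, where $R>2\sup_j\|y_j\|_\infty/s_j$. We obtain

$$2|F_j\cdot y_j|\le Rs_j|F_j|\le E_j+s_j^2\phi_j,$$

where $\phi_j$ is bounded in $L^1$ for large $j$. By (3.5) and (4.5), $\int_0^1(E_j+F_j\cdot y_j)\,dt\le Cs_j^2$. It follows that

$$\int_0^1E_j\,dt=O(s_j^2),\qquad\int_0^1|F_j|\,dt=O(s_j). \tag{4.7}$$

Hence $\Delta_j=O(s_j^2)$, and (4.5) gives $\beta_j=o(s_j)$. Thus $\gamma(v_j)/s_j^2\to1$, $\eta(0)=0$ and $M\eta(1)=0$. Moreover,

$$\frac1{s_j^2}\int_0^1(E_j+s_j\,\eta\cdot F_j)\,dt+\frac12\int_0^1\bar H_{xx}\eta^2\,dt\le o(1). \tag{4.8}$$

*Step 2: the small part of $v_j$.* The functions

$$\omega_j(t)=\sup_{|v|\le s_j^{1/2}}\big|\nabla^2H(t,\bar x,\bar u+v)-\nabla^2H(t,\bar x,\bar u)\big|$$

tend to zero a.e. Choose $\varepsilon_j\to0$ such that $|\{\omega_j>\varepsilon_j\}|\to0$. Let $A_j$ be the set of times at which

$$|v_j|\le s_j^{1/2},\qquad\omega_j\le\varepsilon_j,\qquad k\le s_j^{-1/8},\qquad|\mu_i|\notin(0,s_j^{1/8})\ \text{ for all }i .$$

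Then $|A_j|\to1$. Write

$$1_{A_j}v_j=s_j(d_j+r_j),$$

where $d_j$ contains the components with $\mu_i(t)=0$ and $r_j$ contains the others. We have $\|d_j+r_j\|_2\le1$ and $|d_j|,|r_j|\le s_j^{-1/2}$. Since $U$ is a product of intervals, $d_j(t)\in K(t)$ and $\mu\cdot r_j\ge s_j^{1/8}|r_j|$.

On $A_j$, Taylor's formula gives

$$\frac{E_j}{s_j^2}\ge\big(s_j^{-7/8}-2s_j^{-5/8}\big)|r_j|+\frac12\bar H_{uu}d_j^2-\varepsilon_j|d_j+r_j|^2, \tag{4.9}$$

$$\Big|\frac{F_j}{s_j}-\bar H_{xu}d_j\Big|\le s_j^{-1/8}|r_j|+\varepsilon_j|d_j+r_j| . \tag{4.10}$$

The inequality $E\ge0$ implies $\bar H_{uu}d^2\ge0$ for $d\in K(t)$. Therefore (4.7) and (4.9) yield $\|r_j\|_1=O(s_j^{7/8})$. The right side of (4.10) then tends to zero in $L^1$, and $\bar H_{xu}d_j$ is bounded in $L^1$ by (4.7).

By (4.6), $\|v_j/s_j-d_j\|_1\to0$, so $\eta_{d_j}\to\eta$ uniformly. Consequently,

$$\frac1{s_j^2}\int_{A_j}(E_j+s_j\,\eta\cdot F_j)\,dt+\frac12\int_0^1\bar H_{xx}\eta^2\,dt\ge\Omega(d_j)+o(1). \tag{4.11}$$

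Put $\hat d_j=d_j+\pi(-M\eta_{d_j}(1))\in\Theta$. The correction tends to zero uniformly and is supported where $k$ is bounded. Thus $\Omega(\hat d_j)=\Omega(d_j)+o(1)$ and $\eta_{\hat d_j}\to\eta$ uniformly.

*Step 3: the remaining part of $v_j$.* For every $\lambda>0$, the definition of $h$ gives

$$\frac1{s_j^2}\int_{A_j^c}(E_j+s_j\,\eta\cdot F_j)\,dt\ge-\int_0^1h_{s_j,\lambda}(t,\eta)\,dt-\lambda\Big(\frac1{s_j}\int_{A_j^c}|v_j|\,dt+\|v_j\|_p^p\Big).$$

The last bracket tends to zero by (4.5) and (4.6). Letting $j\to\infty$ and then $\lambda\to\infty$, we see that the lower limit of the left side is at least $-\Gamma_p(\eta)$.

Combine this with (4.8), (4.11) and the continuity of $\Gamma_p$. We find

$$\limsup_{j\to\infty}\big(\Omega(\hat d_j)-\Gamma_p(\eta_{\hat d_j})\big)\le0 .$$

By (2.6), $\hat d_j\to0$ in $L^2$, and so $\eta=0$. Now (4.8) says that $\int_0^1E_j\,dt=o(s_j^2)$. This contradicts $E\ge\kappa\rho$ and $\gamma(v_j)/s_j^2\to1$. $\square$

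## 5. Proof of the main result

Throughout this section, (H3) and (H4) hold. Then $\mu$, $\bar H$ and $\bar H_x$ are essentially bounded, and

$$|F(t,v)|\le C(|v|+|v|^p). \tag{5.1}$$

By (2.1), inequality (2.2) is equivalent to

$$E(t,v)+F(t,v)\cdot\eta_d(t)+\lambda(1+|v|^p)N(d)\ge\kappa\rho(v)\quad\text{for all }d\in\mathcal D . \tag{5.2}$$

The proof of necessity rests on a comparison of two time scales. A small $L^p$ ball allows a large value $v$ to be used for a time of order $|v|^{-p}$. By (H4), the integrand changes little during that time. A violation of (5.2) at a single instant can therefore be turned into a competitor.

**Lemma 5.1.** *If $(G_\kappa)$ holds with $\kappa\ge0$, then $(W_{\kappa'})$ holds for every $\kappa'<\kappa$.*

*Proof.* Suppose that $(W_{\kappa'})$ fails. For each integer $j\ge1$, there are $t_j$, $v_j\in V(t_j)$ and $d_j\in\mathcal D$ such that

$$E(t_j,v_j)+F(t_j,v_j)\cdot\eta_j(t_j)+\Lambda_jN_j<\kappa'\rho(v_j), \tag{5.3}$$

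where $\eta_j=\eta_{d_j}$, $N_j=N(d_j)$ and $\Lambda_j=j(1+|v_j|^p)$. We may choose $t_j$ so that $|\bar u(t_j)|\le\|\bar u\|_\infty$ and, by Lemma 4.1, $E(t_j,\cdot)\ge\kappa\rho$.

Since $\|\eta_j\|_\infty\le CN_j^{1/2}$, inequality (5.3) implies

$$(\kappa-\kappa')\rho(v_j)+\Lambda_jN_j<C|F(t_j,v_j)|N_j^{1/2}.$$

Hence

$$N_j\le C\frac{|F(t_j,v_j)|^2}{\Lambda_j^2},\qquad0<\rho(v_j)\le C\frac{|F(t_j,v_j)|^2}{j}.$$

By (5.1), $N_j\to0$. Also $|F|^2\le C\rho(v)$ on each bounded set of $v$, so $|v_j|\to\infty$.

Put

$$u_j=\bar u(t_j)+v_j\in U,\qquad\theta_j=\frac{\sqrt j}{\Lambda_j},\qquad\delta_j=N_j+\theta_j|v_j| .$$

Then $\theta_j|v_j|^p\le j^{-1/2}$ and $\delta_j\to0$. Let $I_j\subset[0,1]$ be an interval of length $\theta_j$ that contains $t_j$. Define a variation by

$$z_j=u_j-\bar u\ \text{ on }I_j,\qquad z_j=d_j1_{\{|d_j|\le\delta_0\}}\ \text{ off }I_j .$$

Since $\int_{\{|d_j|>\delta_0\}}|d_j|\,dt\le2N_j/\delta_0$, we have $\|z_j-d_j\|_1\le C\delta_j$ and $\|z_j\|_1\le C\delta_j^{1/2}$. By (3.3), the corresponding state variation satisfies

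$$\|y_j-\eta_j\|_\infty\le C\delta_j . \tag{5.4}$$

In particular, $|My_j(1)|\le C\delta_j$. Add to $z_j$, off $I_j$, the correction of Lemma 3.2(ii), which is $O(\delta_j)$. We obtain admissible processes $(x_j,\bar u+z_j)$ for which (5.4) still holds and $\|z_j\|_p\to0$.

We estimate the integral in (3.4). Off $I_j$, its integrand is at most $\mu\cdot z_j+C(|z_j|^2+|y_j|^2)$. Since $\mu\cdot d_j\ge0$ and $\mu\cdot\pi(a)=0$, this part contributes at most $C(N_j+\delta_j^2)$.

For $t\in I_j$, we have $|x_j(t)-x_j(t_j)|\le C\theta_j|v_j|$. Therefore

$$|t-t_j|+|x_j(t)-\bar x(t_j)-\eta_j(t_j)|+|\eta_j(t_j)|^2\le C\delta_j .$$

The three bounds in (H4) now give

$$L(t,x_j(t),u_j)=L(t_j,\bar x(t_j),u_j)+L_x(t_j,\bar x(t_j),u_j)\cdot\eta_j(t_j)+O(|v_j|^p\delta_j).$$

The function $\psi\cdot f$ is affine in $u$ with continuous coefficients, so it has the same expansion with error $o(|v_j|)$. As $\bar H$ and $\bar H_x$ are bounded, the integrand of (3.4) on $I_j$ equals

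$$E(t_j,v_j)+F(t_j,v_j)\cdot\eta_j(t_j)+O(|v_j|^p\delta_j)+o(|v_j|).$$

Integrate over $I_j$ and use (5.3). For large $j$,

$$\Delta_j\le\kappa'\theta_j|v_j|+(C-\sqrt j)N_j+o(\delta_j)\le(\kappa'+o(1))\,\theta_j|v_j| .$$

On the other hand, $\gamma(z_j)\ge(1-o(1))\theta_j|v_j|$. This contradicts $(G_\kappa)$. $\square$

**Lemma 5.2.** *Suppose that, for some $\kappa>0$, $(W_\kappa)$ holds and $\Omega(d)\ge\kappa\|d\|_2^2$ on $\Theta$. Then $(G_{\kappa_1})$ holds for some $\kappa_1>0$.*

*Proof.* We first treat bounded variations. Let $\varphi$ be a smooth function on $\mathbb R^m$ with compact support, equal to $1$ for $|u|\le\|\bar u\|_\infty+2$. Put

$$\hat L(t,x,u)=L(t,\bar x(t),u)+\varphi(u)\big(L(t,x,u)-L(t,\bar x(t),u)\big).$$

The problem with integrand $\hat L$ satisfies (H1)–(H3), with the same $\psi$, $E$, $\Theta$ and $\Omega$. Since $\chi\ge0$, we have $E\ge\kappa\rho$. Also $|\hat F(t,v)|\le C|v|$, so $\hat h^*_{s,\lambda}=0$ for $\lambda\ge C$. Thus (B) holds and $\hat\Gamma_p=0$, and Theorem 2.4(b) gives stable growth for $\hat L$.

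The two integrands agree when $|v|\le1$. For such variations with $y(0)=0$, Taylor's formula in (3.4) also gives $\Delta\ge\int_0^1\mu\cdot v\,dt-C\|v\|_2^2$. A convex combination of this inequality and (2.5) yields $c_1>0$ such that

$$\Delta\ge c_1N(v)-C|My(1)|^2\quad\text{if }y(0)=0,\ \|v\|_\infty\le1\text{ and }\|v\|_p\text{ is small}. \tag{5.5}$$

Now take any admissible process with $\|v\|_p$ small. Write

$$v'=v1_{\{|v|\le1\}},\qquad v''=v-v',\qquad\sigma^2=N(v')+\|v''\|_1 .$$

Then $\sigma\to0$ as $\|v\|_p\to0$. Moreover, $\gamma(v)\le2\sigma^2$ and $\|v\|_1=O(\sigma)$. Let $y'$ and $\Delta'$ correspond to $v'$, with $y'(0)=0$. By (3.3),

$$\|y\|_\infty=O(\sigma),\qquad\|y-\eta_{v'}\|_\infty+\|y-y'\|_\infty=O(\sigma^2).$$

Since $My(1)=0$, estimate (5.5) gives $\Delta'\ge c_1N(v')-O(\sigma^4)$. Applying (3.5) to both processes, and using $|F(t,v')|\le C|v'|$, we get

$$\Delta=\Delta'+\int_{\{|v|>1\}}\big(E(t,v)+F(t,v)\cdot y\big)\,dt+o(\sigma^2). \tag{5.6}$$

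Apply the linear version of Lemma 3.2(ii) to $v'$, with $S=\{|v'|\le\delta_0\}$. It produces $d\in\mathcal D$ with $N(d)=O(\sigma^2)$ and $\|y-\eta_d\|_\infty=O(\sigma^2)$. By (5.1) and (5.2),

$$E(t,v)+F(t,v)\cdot y\ge\kappa|v|-C\sigma^2|v|^p\quad\text{where }|v|>1 .$$

Substituting in (5.6) gives

$$\Delta\ge c_1N(v')+\kappa\|v''\|_1-C\sigma^2\|v\|_p^p-o(\sigma^2).$$

For small $\|v\|_p$, the right side is at least $\frac14\min\{c_1,\kappa\}\,\gamma(v)$. $\square$

*Proof of Theorem 2.2.* Part (a) and the necessity in part (b) follow from Theorem 2.4(a) and Lemma 5.1. The sufficiency in part (b) is Lemma 5.2. $\square$

*Proof of Corollary 2.3.* The last term in (2.2) is now $F^TGF/(2\Lambda)$. Local optimality implies $(W_{-1})$, and hence

$$F^TGF\le2\Lambda(E+\rho)\le2\Lambda(1+1/\kappa)E .$$

This is (2.3). Conversely, if (2.3) holds and $\lambda\ge C$, the last term in (2.2) is at most $E/2$. So $(W_{\kappa/2})$ holds and Theorem 2.2(b) applies.

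In the analytic case, $\bar x$, $\psi$ and $G$ are analytic on $[0,1]$, and (H4) holds for all $p\ge q$. Inequality (2.3) is automatic on bounded sets of $v$. The function

$$R\mapsto\max\big\{F^TGF/E:\ t\in[0,1],\ |v|=R\big\},\qquad R\ge1,$$

is globally subanalytic. A globally subanalytic function of one variable is either eventually zero or asymptotic to $aR^{p_0}$ with $a\ne0$ and $p_0\in\mathbb Q$ [8].

In the first case take $p^*=q$. In the second take $p^*=\max\{q,p_0\}$. The bounds $|F|\le CR^q$ and $E\ge\kappa R$ give $p_0\le2q-1$. $\square$

## 6. Some examples

In the examples, $\bar x=0$ and $\psi=0$. We use the fact that local optimality for one exponent implies local optimality for every larger exponent.

In the first example, the dependence on $p$ is caused by the mixed constraint alone.

**Example 6.1.** Minimize

$$\int_0^1\big(w_1^2+w_2^2+w_1^4w_2\big)\,dt\quad\text{subject to}\quad\dot x=w_1,\quad x(0)=0,\quad w_1\ge-1,\quad w_2\ge x .$$

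The constraints have the form studied in [16], and the cost is a continuous polynomial on $L^5$. The process $(x,w)=(0,0)$ is locally optimal in $W^{1,p}\times L^p$ if and only if $p\ge6$.

To see this, take $u=(w_1+1,w_2-x)\in[0,\infty)^2$, so that $\bar u=(1,0)$ and $\mu=0$. Assumption (H4) holds for $p\ge4$, and

$$E=|v|^2+v_1^4v_2\ge|v|^2,\qquad F=2v_2+v_1^4,$$

$$\Omega(d)=\int_0^1\big(d_1^2+(d_2+\eta_d)^2\big)dt\ge\frac13\|d\|_2^2 .$$

Moreover, $\chi(t,\zeta)\le\frac12t\zeta^2$, with equality for $|\zeta|\le1$.

If $p\ge6$, then $F^2\le CE(1+|v|^p)$, so $(W_{1/2})$ holds. If $4\le p<6$, take $v=(R,0)$ with $R\to\infty$. Since (2.2) becomes weaker as $\lambda$ increases, we may assume $\lambda\ge1$. Condition $(W_{-1})$ would then require

$$R^2+R\ge\frac{tR^8}{2\lambda(1+R^p)},$$

which is false for $t>0$ and large $R$. The claim follows from Theorem 2.2.

**Example 6.2.** For the functional (1.5), with $\dot x=u$, we have

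$$E=v^2+t^3v^6,\qquad F=v^6,\qquad\Omega(d)=\|d\|_2^2 .$$

Assumption (H4) holds for $p\ge6$. The quotient

$$\frac{t(1-t)F^2}{E}=|v|^{10}\,\frac{t(1-t)}{1+t^3v^4}$$

is at most $|v|^{26/3}$, and it has this order at $t=|v|^{-4/3}$. By Corollary 2.3, $x=0$ is a $W^{1,p}$-local minimizer exactly when $p\ge26/3$.

This example also shows that (B) need not hold at an unreachable time. Let $26/3\le p<10$, and take $v=(4/s)^{1/4}$ and $t\le v^{-4/3}$. Then $s|F|-E\ge2v^2$, while $sv+s^2v^p=o(v^2)$ as $s\downarrow0$. For every $\lambda$ and all small $s$,

$$\int_0^1h^*_{s,\lambda}\,dt\ge s^{-2}v^{2/3},$$

and the right side tends to infinity. Thus growth holds here, but stable growth does not.

The last example shows that $\Gamma_p$ can be finite and nonzero for a polynomial integrand.

**Example 6.3.** For $\alpha\in\mathbb R$, minimize

$$\int_0^1\Big(u^2+\alpha xu^3+u^4\big(1-(t-\tfrac12)^2u^8\big)^2\Big)dt,\qquad\dot x=u,\quad x(0)=x(1)=0 .$$

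For $p\ge4$, the zero process is locally optimal for every $\alpha$. For $1\le p<4$, it is locally optimal if $|\alpha|<1$ and is not locally optimal if $|\alpha|>1$.

Since $L_{xx}=0$, assumptions (H1)–(H3) hold for every $p$. With $\tau=|t-\frac12|$,

$$E=v^2+v^4(1-\tau^2v^8)^2,\qquad F=\alpha v^3,\qquad\Omega(d)=\|d\|_2^2 .$$

Neither $E$ nor $\Omega$ depends on $\alpha$. If $p\ge4$, then $F^2\le\alpha^2E(1+|v|^p)$. Lemma 3.3(ii) and Theorem 2.4(b) give local optimality.

Let $p<4$. Fix a continuous $\eta$ and put $\sigma=s|\alpha\eta(t)|$. The expression defining $h_{s,\lambda}(t,\eta(t))$ can be positive only if

$$\sigma|v|^3>E\ge2|v|^3\,|1-\tau^2v^8| .$$

This forces $|v|=\tau^{-1/4}(1+O(s))$. Hence

$$s^2h_{s,\lambda}(t,\eta(t))\le\big((1+Cs)\sigma\tau^{-3/4}-(1-Cs)\tau^{-1/2}\big)_+ ,$$

and the right side vanishes unless $\tau\le Cs^4$. The same estimate with $\sigma=s|\alpha|$ holds for $h^*_{s,\lambda}$. Conversely, the choices $v=\pm\tau^{-1/4}$ give

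$$s^2h_{s,\lambda}(t,\eta(t))\ge\big(\sigma\tau^{-3/4}-\tau^{-1/2}\big)_+-\lambda\big(s\tau^{-1/4}+s^2\tau^{-p/4}\big)1_{\{\tau\le Cs^4\}} .$$

The last term has integral $o(s^2)$ because $p<4$. For constant $\sigma$,

$$\int_0^\infty\big(\sigma\tau^{-3/4}-\tau^{-1/2}\big)_+d\tau=2\sigma^2 .$$

Counting both sides of $t=\frac12$, we conclude that (B) holds on $[0,1]$ and

$$\Gamma_p(\eta)=4\alpha^2\,\eta(\tfrac12)^2 .$$

On $\Theta$ we have $4\eta_d(\frac12)^2\le\|d\|_2^2$, with equality for $d=\operatorname{sign}(\frac12-t)$. Both claims now follow from Theorem 2.4.

For $3\le p<4$ and $0<|\alpha|<1$, this process is locally optimal although (2.3) fails along $v=\tau^{-1/4}$. Every part of (H4) holds except the bound on $L_t$. That bound therefore cannot be removed from Theorem 2.2.

## 7. Conclusions

Under (H3) and (H4), the second variation and the pointwise inequality (2.2) give necessary and sufficient conditions with no gap for local optimality in $W^{1,p}\times L^p$. For measurable data and unbounded reference controls, large variations contribute the term $\Gamma_p$, and under (H1)–(H3) the resulting conditions characterize stable growth.

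Two limitations remain. In the measurable setting, we have not characterized growth when (B) fails at an unreachable time. Also, all our results restrict the growth of $L_{xx}$, so they do not settle Bolza's question on strong minima for arbitrary integrands.
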